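\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite,enumerate}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hatX}{\hat{X}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Limits of Successive Refinability Under\\ Strong-Sense Perfect Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

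\begin{document}
\maketitle

\begin{abstract}
Yang, Liu, Yuan and Zhou showed that, given unlimited common randomness, Bernoulli sources under Hamming distortion stay successively refinable when strong-sense perfect perception is imposed. We study how far this result extends to other distortion measures, alphabets and amounts of common randomness. Throughout, the alphabet is finite and both decoders use one distortion measure that vanishes exactly on the diagonal. With unlimited common randomness, a distortion measure makes every source successively refinable if and only if it is the clockwise distance between points on a circle. This excludes every symmetric measure on three or more letters, although every source is refinable under Hamming distortion in the classical theory. For Hamming distortion and unlimited common randomness, we give an exact refinability criterion. It holds on $m$ letters whenever all probabilities are at least $1/(2m)$, and the constant $1/2$ is optimal as $m\to\infty$. Finally, under Hamming distortion and at each common randomness rate, including zero, every binary source is successively refinable and some ternary source is not.
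\end{abstract}

\section{Introduction}
In successive refinement (SR), a first decoder reads a base-layer message, and a second decoder reads an additional message to obtain a better reconstruction. A source is successively refinable if both decoders can operate at their point-to-point (P2P) optimal rates. Koshelev~\cite{Koshelev} and Equitz and Cover~\cite{EC} related this property to a Markov chain between the optimal reconstructions, and Rimoldi~\cite{Rimoldi} found the whole rate region. Equitz and Cover gave a counterexample under absolute error. They also showed that \emph{every} finite-alphabet source is successively refinable under Hamming distortion.

Rate-distortion-perception (RDP) theory, initiated by Blau and Michaeli~\cite{BM}, constrains the law of the reconstruction in addition to its distortion. The strictest such constraint is strong-sense perfect perception~\cite{Chen}, under which the source and reconstruction blocks are identically distributed. The optimal P2P rate then depends on the rate $\Rc$ of common randomness. It was characterized by Saldi, Linder and Y\"uksel~\cite{SLY} and, for more general sources, by Wagner~\cite{Wagner}; see~\cite{CK} for a survey. The characterization involves an auxiliary random variable, and for the uniform binary source \cite{SLY} evaluated an inner bound.

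Zhang \emph{et al.}~\cite{Zhang} studied SR with a symbolwise perception constraint and proved that the Gaussian source is refinable. Recently, Yang, Liu, Yuan and Zhou~\cite{YLYZ} obtained the SR region under strong-sense perfect perception for every $\Rc$. They evaluated it for a Bernoulli source under Hamming distortion with $\Rc=\infty$, and found that this source remains refinable \cite[Corollary~2]{YLYZ}. In view of~\cite{EC}, one might expect that the binary alphabet is only a convenience in this result, and that the unlimited common randomness is what makes it work.

We show that the opposite is true. The Bernoulli source is refinable at every $\Rc$, whereas at every $\Rc$ some ternary source is not. For $\Rc=\infty$, we determine exactly which sources are refinable under Hamming distortion. For $\Rc=\infty$ we also classify the distortion measures, vanishing exactly on the diagonal of a finite alphabet, under which all sources are refinable. They are the clockwise distances on a circle, and \cite[Corollary~2]{YLYZ} is the case of a circle with two points. Our counterexamples for $\Rc>0$ rest on a rare letter, which the perception constraint prevents the decoders from discarding. The main technical step for binary sources is to solve the P2P problem at finite $\Rc$ and to prove that its solution is monotone in the rate.

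\section{Problem Formulation and Definitions}
\subsection*{Notation}
Logarithms are natural. We write $\bar a:=1-a$ and $\ell(a):=\log(a/\bar a)$. The binary entropy, the binary relative entropy and the general relative entropy are $\Hb(\cdot)$, $\kl(\cdot\|\cdot)$ and $\KL(\cdot\|\cdot)$. Joint distributions and channels are treated as matrices, and the rows of a channel sum to one. The identity and all-ones matrices are $\bI$ and $\bJ$. For a vector $r$, its extreme entries are $r_{\min}$ and $r_{\max}$.

\subsection{Problem Formulation}
Let $\calX$ have $m\ge2$ letters. A \emph{source} is a distribution $P=(p_x)_{x\in\calX}$ with full support. A \emph{distortion measure} is a function $\Delta:\calX^2\to[0,\infty)$ such that $\Delta(x,y)=0$ if and only if $x=y$. Set $D_{\max}:=\sum_{x,y}p_xp_y\Delta(x,y)$.

We use the model of~\cite{YLYZ}. A stochastic encoder maps $X^n\sim P^n$ to two messages. The first has rate $R_1$, and the two together have rate $R_2$. Decoder~1 sees the first message and decoder~2 sees both. The decoders may randomize privately, and all three terminals share a uniform seed of rate $\Rc\in[0,\infty]$ that is independent of $X^n$. Decoder $i$ must output $\hatX_i^n\sim P^n$ with expected per-letter distortion asymptotically at most $D_i$. We write $\calR_{\Rc}(D_1,D_2)$ for the section at $\Rc$ of the closed region of achievable rates.

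We rely on two coding theorems. By \cite[Theorem~1 and Lemma~3]{YLYZ}, $(R_1,R_2)\in\calR_{\Rc}(D_1,D_2)$ if and only if there is a distribution $P_{XU_1U_2}P_{\hatX_1|U_1}P_{\hatX_2|U_1U_2}$ on finite sets with $X,\hatX_1,\hatX_2\sim P$, $\bbE[\Delta(X,\hatX_i)]\le D_i$, and
\begin{align}
R_1&\ge I(X;U_1),& R_1+\Rc&\ge I(\hatX_1;U_1),\label{eq:reg1}\\
R_2&\ge I(X;U_1,U_2),& R_2+\Rc&\ge I(\hatX_2;U_1,U_2),\label{eq:reg2}\\
&&R_1+\Rc&\ge I(\hatX_2;U_1).\label{eq:cross}
\end{align}
For $\Rc=\infty$, one may take $U_i=\hatX_i$.

Next, call a Markov chain $X-U-\hatX$ with $X,\hatX\sim P$ \emph{admissible at rate $R$} if $I(X;U)\le R$ and $I(\hatX;U)\le R+\Rc$. By \cite[Theorem~1]{SLY}, the optimal P2P rate is
\begin{align}
R(D,\Rc)=\min\{R:\text{some chain admissible at rate $R$ has }\bbE[\Delta(X,\hatX)]\le D\}.\label{eq:p2p}
\end{align}
(That theorem is stated for powers of a metric. For general $\Delta$, \eqref{eq:p2p} follows from \eqref{eq:reg1}--\eqref{eq:cross} with $R_1=0$ and $D_1=D_{\max}$.) In particular, $R(D,\infty)$ is the least mutual information of a coupling of $P$ with itself that has distortion at most $D$.

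\subsection{Definitions}
\begin{definition}
Given $D_1>D_2\ge0$, a source is \emph{$(D_1,D_2)$-refinable at $\Rc$} if
\begin{align}
\big(R(D_1,\Rc),R(D_2,\Rc)\big)\in\calR_{\Rc}(D_1,D_2).
\end{align}
It is \emph{successively refinable at $\Rc$} if this holds for all $D_1>D_2\ge0$.
\end{definition}
For $\Rc=\infty$, this is \cite[Definition~3]{YLYZ}. If $D_1\ge D_{\max}$, the condition holds with a constant $U_1$. If $\Rc=\infty$ and $D_2=0$, it holds with $\hatX_2=X$.

\begin{definition}
A distortion measure is \emph{circular} if the letters can be labeled $1,\ldots,m$ so that, for some $0=c_1<\cdots<c_m<C$,
\begin{align}
\Delta(x,y)=c_y-c_x+C\,\one\{y<x\}.\label{eq:circ}
\end{align}
\end{definition}
In words, $\Delta(x,y)$ is the length of the clockwise arc from $x$ to $y$ on a circle of circumference $C$.

\section{Main Results}
\begin{theorem}\label{thm:circ}
Every source on $\calX$ is successively refinable at $\Rc=\infty$ under $\Delta$ if and only if $\Delta$ is circular.
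\end{theorem}

The next result describes what remains true for Hamming distortion. For $t>0$, let $u_x=u_x(t)$ be the positive root of $u_x(1+u_x)=tp_x$, and define
\begin{align}
\Sigma(t):=\sum_xu_x,\qquad D(t):=\frac{\Sigma(t)^2-\sum_xu_x^2}{t\,\Sigma(t)},\qquad h_x:=\frac{u_x}{1+2u_x}.\label{eq:Dt}
\end{align}
We shall see that $D(\cdot)$ is a decreasing bijection from $(0,\infty)$ onto $(0,D_{\max})$.

\begin{theorem}\label{thm:ham}
Let $\Delta$ be the Hamming distortion and let $\Rc=\infty$.
\begin{enumerate}[(i)]
\item Fix $0<t_1<t_2$, and set $u:=u(t_1)$, $v:=u(t_2)$ and $r_x:=u_x/v_x$. The source is $(D(t_1),D(t_2))$-refinable if and only if
\begin{align}
\Big(r_{\min}-\frac{t_1}{t_2}\Big)\sum_z(1+v_z)\ge\sum_zu_z(r_{\max}-r_z).\label{eq:pair}
\end{align}
\item The source is successively refinable if and only if, for every $t>0$,
\begin{align}
h_{\min}\sum_z(1+u_z)\ge\sum_zu_z(h_{\max}-h_z).\label{eq:all}
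\end{align}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cr}
Let $\Delta$ be the Hamming distortion and fix any $\Rc\in[0,\infty]$.
\begin{enumerate}[(i)]
\item Every binary source is successively refinable at $\Rc$.
\item Some ternary source is not successively refinable at $\Rc$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:circ} and~\ref{thm:ham} are proved in Section~\ref{sec:inf}, where refinability is reduced to a factorization of the optimal couplings. Theorem~\ref{thm:cr} is proved in Section~\ref{sec:fin}.

Three comments are in order. Firstly, every distortion measure on two letters is circular, so Theorem~\ref{thm:circ} contains the refinability statement of \cite[Corollary~2]{YLYZ} and gives an analogue on every finite alphabet. A symmetric circular measure has all off-diagonal values equal to $C/2$, which contradicts $\Delta(1,3)=\Delta(1,2)+\Delta(2,3)$ when $m\ge3$. Hence every symmetric distortion measure on three or more letters admits a source that is not refinable at $\Rc=\infty$.

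Secondly, the failures in Theorems~\ref{thm:ham} and~\ref{thm:cr} are caused by the perception constraint, because without it all these sources are refinable~\cite{EC}.

Thirdly, Theorem~\ref{thm:cr}(i) requires more than a Markov chain between two P2P solutions. Constraint~\eqref{eq:cross} ties the second reconstruction to the base-layer rate and has no P2P counterpart. To verify it, we compute the P2P tradeoff of every Bernoulli source at every $\Rc$ in Lemma~\ref{lem:bern}. For the uniform source, the solution is the pair of symmetric channels used for the inner bound in \cite[Section~IV-A]{SLY}, so that bound is tight. We are not aware of an earlier evaluation for biased sources at intermediate $\Rc$.

\section{Numerical Example}
Consider Hamming distortion and $P=(6000,1000,1)/7001$. Take $t_1=14.002$ and $t_2=6t_1$, which give $D_1\approx0.107$ and $D_2\approx0.052$. Then
\begin{align}
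u=(3,1,u_3),\qquad v=(8,3,v_3),\qquad v_3<0.012,\qquad r_3=\frac16\cdot\frac{1+v_3}{1+u_3}<\frac16+0.002.
\end{align}
The left side of \eqref{eq:pair} is below $0.002\times14.012<0.029$. The right side is at least $3/8-1/3>0.041$. Thus this source is not $(D_1,D_2)$-refinable at $\Rc=\infty$.

The following corollary, proved in Appendix~\ref{app:cor}, shows how rare a letter must be to cause a failure, and that failure is typical on large alphabets.

\begin{corollary}\label{cor}
Let $\Delta$ be the Hamming distortion and let $\Rc=\infty$.
\begin{enumerate}[(i)]
\item Every source with $p_{\min}\ge1/(2m)$ is successively refinable. For each $c\in(0,1/2)$ and all sufficiently large $m$, some source with $p_{\min}=c/m$ is not.
\item If $P$ is drawn uniformly from the probability simplex, the probability that it is successively refinable tends to zero as $m\to\infty$.
\item Let $P_0$ be a nonuniform source and let $0<D_2<D_1<D_{\max}(P_0)$. For all sufficiently small $\epsilon>0$, the source $((1-\epsilon)P_0,\epsilon)$, which has one more letter, is not $(D_1,D_2)$-refinable.
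\end{enumerate}
\end{corollary}
For instance, the example in~\cite{YLYZ} has $P_0=\mathrm{Bern}(0.25)$ and $(D_1,D_2)=(0.2,0.1)$. By part~(iii), any sufficiently rare third letter destroys its refinability.

\section{Proof of Theorems~\ref{thm:circ} and~\ref{thm:ham}}\label{sec:inf}
In this section $\Rc=\infty$, $R(D):=R(D,\infty)$, and a coupling has both marginals equal to $P$. Section~\ref{sec:gen} gives a general criterion. Sections~\ref{sec:ach} and~\ref{sec:conv} deduce Theorem~\ref{thm:circ}, and Section~\ref{sec:ham} deduces Theorem~\ref{thm:ham}.

\subsection{A General Criterion}\label{sec:gen}
We use the known link between $R(D)$ and entropic optimal transport \cite[Section~2.4]{CK}. By Sinkhorn's theorem~\cite{Sinkhorn}, for each $\lambda>0$ there is exactly one coupling of the form
\begin{align}
\pi_\lambda(x,y)=f(x)g(y)e^{-\lambda\Delta(x,y)},\qquad f,g>0.\label{eq:gibbs}
\end{align}
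Let $D_\lambda$ be its distortion, and let $I(\pi)$ denote the mutual information of a coupling $\pi$. The means of $\log f(X)$ and $\log g(\hatX)$ are the same for all couplings, so
\begin{align}
I(\pi)+\lambda\bbE_\pi[\Delta]=I(\pi_\lambda)+\lambda D_\lambda+\KL(\pi\|\pi_\lambda).\label{eq:pyth}
\end{align}
Hence $\pi_\lambda$ is the only coupling that attains $R(D_\lambda)$. As the unique minimizer of the left side of \eqref{eq:pyth} over a compact set, it is continuous in $\lambda$ and tends to $P\times P$ as $\lambda\to0$. Comparison with the identity coupling gives $D_\lambda\le H(P)/\lambda$.

The ratio $\pi_\lambda(x,y)\pi_\lambda(y,x)/(\pi_\lambda(x,x)\pi_\lambda(y,y))$, $x\ne y$, determines $\lambda$. So for $\lambda\ne\lambda'$, adding two instances of \eqref{eq:pyth} gives
\begin{align}
(\lambda-\lambda')(D_{\lambda'}-D_\lambda)=\KL(\pi_\lambda\|\pi_{\lambda'})+\KL(\pi_{\lambda'}\|\pi_\lambda)>0.
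\end{align}
Thus $\lambda\mapsto D_\lambda$ is a decreasing bijection from $(0,\infty)$ onto $(0,D_{\max})$.

The next lemma adapts the Markov criterion of~\cite{EC} and bounds the sum-rate loss from below.
\begin{lemma}\label{lem:markov}
Let $\lambda_1<\lambda_2$ and $D_i:=D_{\lambda_i}$. If $(R(D_1),R_2)\in\calR_\infty(D_1,D_2)$, then
\begin{align}
R_2-R(D_2)\ge\min_W\KL(\pi_{\lambda_1}\|\pi_{\lambda_2}W),\label{eq:loss}
\end{align}
where $W$ ranges over channels on $\calX$. The source is $(D_1,D_2)$-refinable if and only if $\pi_{\lambda_1}=\pi_{\lambda_2}W$ for some channel $W$.
\end{lemma}
\begin{proof}
Take $(X,\hatX_1,\hatX_2)$ satisfying \eqref{eq:reg1}--\eqref{eq:reg2} with $U_i=\hatX_i$. By uniqueness, $P_{X\hatX_1}=\pi_{\lambda_1}$. With $W:=P_{\hatX_1|\hatX_2}$,
\begin{align}
R_2-R(D_2)&\ge\KL(P_{X\hatX_2}\|\pi_{\lambda_2})+I(X;\hatX_1|\hatX_2)\label{eq:l1}\\
&\ge\KL(\pi_{\lambda_1}\|\pi_{\lambda_2}W),\label{eq:l2}
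\end{align}
where \eqref{eq:l1} uses the chain rule and \eqref{eq:pyth}. The right side of \eqref{eq:l1} is the relative entropy between $P_{X\hatX_2\hatX_1}$ and $\pi_{\lambda_2}(x,\hat x_2)W(\hat x_2,\hat x_1)$, so \eqref{eq:l2} follows by data processing. This proves \eqref{eq:loss} and the necessity of the factorization. Conversely, if the factorization holds, the chain $X-\hatX_2-\hatX_1$ defined by $\pi_{\lambda_2}$ and $W$ attains both rates.
\end{proof}

\subsection{Achievability Proof of Theorem~\ref{thm:circ}}\label{sec:ach}
Let $\Delta$ be given by \eqref{eq:circ}. We show that the optimal channels are the resolvents of a single Markov generator. Let $A$ be the matrix whose nonzero entries are $A(x,x)=-1/p_x$ and $A(x,x+1)=1/p_x$, with indices modulo $m$. Then $PA=0$.

For $s>0$, the matrix $\bI-sA$ is strictly diagonally dominant. Its inverse $T_s$ satisfies $PT_s=P$ and is the unique solution of
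\begin{align}
T_s(x,y)=(1-\eta_x)\one\{x=y\}+\eta_xT_s(x+1,y),\qquad\eta_x:=\frac{s}{s+p_x}.
\end{align}
So $T_s(x,\cdot)$ is the law of the final position of a token that starts at $x$, moves clockwise, and stops at each visited letter $z$ with probability $1-\eta_z$. Let $E_y:=\prod_{z<y}\eta_z$ and $k(s):=\prod_z\eta_z$. Summing over the number of full turns gives
\begin{align}
T_s(x,y)=\frac{1-\eta_y}{1-k(s)}\cdot\frac{E_y}{E_x}\cdot k(s)^{\one\{y<x\}}.
\end{align}
Therefore $\diag(P)T_s$ is a coupling of the form \eqref{eq:gibbs} with $e^{-\lambda C}=k(s)$, and it equals $\pi_\lambda$.

Since $k$ increases from $0$ to $1$, every pair $\lambda_1<\lambda_2$ comes from a pair $s_1>s_2$. With $\kappa:=s_2/s_1$, we have $\bI-s_2A=\kappa(\bI-s_1A)+\bar\kappa\bI$. Multiplying by $T_{s_2}$ on the left and $T_{s_1}$ on the right yields
\begin{align}
T_{s_1}=T_{s_2}\big(\kappa\bI+\bar\kappa T_{s_1}\big).
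\end{align}
The last factor is a channel, so Lemma~\ref{lem:markov} shows that $P$ is successively refinable.

\subsection{Converse Proof of Theorem~\ref{thm:circ}}\label{sec:conv}
We may assume $m\ge3$. Suppose that every source is successively refinable. We first show that all distinct letters $x,y,z$ satisfy
\begin{align}
\Delta(z,y)=\Delta(z,x)+\Delta(x,y)\quad\text{or}\quad\Delta(z,x)=\Delta(z,y)+\Delta(y,x).\label{eq:triple}
\end{align}

\subsubsection{Proof of \eqref{eq:triple}}
Name the three letters $0,1,z$, and set
\begin{align}
\alpha:=\Delta(z,0)+\Delta(0,1)-\Delta(z,1),\qquad\beta:=\Delta(z,1)+\Delta(1,0)-\Delta(z,0).
\end{align}
Then $\alpha+\beta=\Delta(0,1)+\Delta(1,0)>0$. Assume for a contradiction that $\alpha\beta\ne0$.

Fix $\rho\in(0,1/2]$, and take sources on $\calX$ that converge to $\mathrm{Bern}(\rho)$ on $\{0,1\}$. For each of them, the channels $V_\lambda:=\diag(P)^{-1}\pi_\lambda$, $\lambda\in\{1,2\}$, satisfy $V_1=V_2W$ for a channel $W$, by Lemma~\ref{lem:markov}. Pass to a subsequence along which the three channels converge, and use the same symbols for the limits.

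The limit of $\pi_\lambda$ is a coupling of $\mathrm{Bern}(\rho)$ with itself, so its entries at $(0,1)$ and $(1,0)$ have a common value $\nu_\lambda$. By \eqref{eq:gibbs},
\begin{align}
\nu_\lambda^2=e^{-\lambda(\alpha+\beta)}(\rho-\nu_\lambda)(\bar\rho-\nu_\lambda).\label{eq:nu}
\end{align}
Hence $0<\nu_\lambda<\rho$ and $\nu_1\ne\nu_2$.

Also by \eqref{eq:gibbs}, row $x$ of $V_\lambda$ is the normalization of $y\mapsto V_\lambda(0,y)e^{\lambda(\Delta(0,y)-\Delta(x,y))}$, and this relation survives the limit. Thus every row of the limit is supported on $\{0,1\}$, and the odds $o_x:=V_\lambda(x,1)/V_\lambda(x,0)$ satisfy $o_z=e^{\lambda\alpha}o_0$ and $o_1=e^{\lambda\beta}o_z$. Consequently,
\begin{align}
\frac{V_\lambda(z,1)-V_\lambda(0,1)}{V_\lambda(1,1)-V_\lambda(z,1)}
&=\frac{1-e^{-\lambda\alpha}}{e^{\lambda\beta}-1}\cdot\frac{V_\lambda(0,0)}{V_\lambda(1,0)}\label{eq:inv0}\\
&=\frac{\sinh(\lambda\alpha/2)}{\sinh(\lambda\beta/2)}\cdot\frac{\rho}{\bar\rho}\sqrt{\frac{\bar\rho-\nu_\lambda}{\rho-\nu_\lambda}},\label{eq:inv}
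\end{align}
where \eqref{eq:inv} uses $V_\lambda(0,0)=(\bar\rho-\nu_\lambda)/\bar\rho$, $V_\lambda(1,0)=\nu_\lambda/\rho$ and \eqref{eq:nu}.

On the other hand, $V_1=V_2W$ gives, for every $x$,
\begin{align}
V_1(x,1)=W(0,1)+\big(W(1,1)-W(0,1)\big)V_2(x,1).
\end{align}
The slope is nonzero because $V_1(0,1)\ne V_1(1,1)$. So the left side of \eqref{eq:inv0} is the same for $\lambda=1$ and $\lambda=2$. The choice $\rho=1/2$ shows that the nonzero ratio of hyperbolic sines in \eqref{eq:inv} is the same for both values of $\lambda$. The choice $\rho=1/4$ then forces $\nu_1=\nu_2$. This contradiction proves \eqref{eq:triple}.

\subsubsection{Construction of the Circle}
Fix a letter, call it $1$, and let $c_x:=\Delta(1,x)$. By \eqref{eq:triple}, these numbers are distinct. Label the letters so that $0=c_1<\cdots<c_m$. Then \eqref{eq:triple} gives $\Delta(x,y)=c_y-c_x$ for $x<y$.

Now let $x<y<z$. Apply \eqref{eq:triple} with $y$ as the starting letter. Since $\Delta(x,z)>\Delta(y,z)$, the only possible alternative is $\Delta(y,x)=\Delta(y,z)+\Delta(z,x)$. In particular $\Delta(y,x)>\Delta(z,x)$, so starting from $z$ we must have $\Delta(z,y)=\Delta(z,x)+\Delta(x,y)$.

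It follows that, for each of the three pairs $\{i,j\}\subset\{x,y,z\}$,
\begin{align}
\Delta(i,j)+\Delta(j,i)=\Delta(x,y)+\Delta(y,z)+\Delta(z,x).
\end{align}
Any two pairs that share a letter therefore have the same round-trip distortion, and so all pairs do. Call this value $C$. Then $C>c_m$ and \eqref{eq:circ} holds. Theorem~\ref{thm:circ} is proved.

\subsection{Specialization to Hamming Distortion}\label{sec:ham}
For $t>0$, define
\begin{align}
\pi^t:=\frac1t\diag(u(t))\Big(\bI+\frac{\bJ}{\Sigma(t)}\Big)\diag(u(t)).
\end{align}
This matrix is symmetric, with row sums $(u_x^2+u_x)/t=p_x$ and off-diagonal mass $D(t)$. It has the form \eqref{eq:gibbs} with $e^\lambda=1+\Sigma(t)$. Since $\Sigma$ increases from $0$ to $\infty$, the family $\pi^t$ is an increasing reparametrization of $\pi_\lambda$. This proves the claim about $D(\cdot)$.

Write $\Sigma_i:=\Sigma(t_i)$. The inverse of $\bI+\bJ/\Sigma_2$ is $\bI-\bJ/(\Sigma_2+m)$. So the only candidate in Lemma~\ref{lem:markov} is $W=(\pi^{t_2})^{-1}\pi^{t_1}$. Its rows sum to one because $\pi^{t_1}$ and $\pi^{t_2}$ have the same row sums. Multiplying out gives
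\begin{align}
W(x,y)&=\frac{t_2u_y}{t_1v_x}\Big(r_x\one\{x=y\}+\frac{\Gamma_{xy}}{\Sigma_1(\Sigma_2+m)}\Big),\label{eq:W}\\
\Gamma_{xy}&:=(\Sigma_2+m)r_x-\Sigma_1r_y-\sum_zr_z\\
&=\Big(r_x-\frac{t_1}{t_2}\Big)\sum_z(1+v_z)-\sum_zu_z(r_y-r_z),\label{eq:Gam}
\end{align}
where \eqref{eq:Gam} uses
\begin{align}
r_z(1+u_z)=\frac{t_1}{t_2}(1+v_z).\label{eq:rid}
\end{align}
The minimum of $\Gamma_{xy}$ is attained when $r_x=r_{\min}$ and $r_y=r_{\max}$, and such $x,y$ can be chosen distinct. Hence $W$ is nonnegative if and only if \eqref{eq:pair} holds. This proves part~(i).

For part~(ii), let $W_{t,\epsilon}:=(\pi^t)^{-1}\pi^{te^{-\epsilon}}$, and let $Q(t)$ be its derivative in $\epsilon$ at $\epsilon=0$. Differentiating $u_z(1+u_z)=tp_z$ gives
\begin{align}
\frac{\rmd\log u_z}{\rmd\log t}=1-h_z.\label{eq:du}
\end{align}
So for $(t_1,t_2)=(te^{-\epsilon},t)$ we have $r_z=1-\epsilon(1-h_z)+O(\epsilon^2)$. By \eqref{eq:W} and \eqref{eq:Gam}, the entry $(x,y)$ of $Q(t)$, for $x\ne y$, is a positive multiple of
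\begin{align}
h_x\sum_z(1+u_z)-\sum_zu_z(h_y-h_z).
\end{align}
Thus \eqref{eq:all} says exactly that $Q(t)$ is nonnegative off the diagonal. This is necessary for refinability because $W_{t,0}=\bI$.

For sufficiency, note that $\partial_\epsilon W_{t,\epsilon}=W_{t,\epsilon}Q(te^{-\epsilon})$. On any compact range of $\epsilon\ge0$, choose $c$ such that $Q+c\bI$ is entrywise nonnegative. Then $e^{c\epsilon}W_{t,\epsilon}$ solves a linear equation with nonnegative coefficients and initial value $\bI$. Its Picard iterates are nonnegative, and hence so is $W_{t,\epsilon}$. Theorem~\ref{thm:ham} is proved.

\section{Proof of Theorem~\ref{thm:cr}}\label{sec:fin}
Section~\ref{sec:layer} states the P2P solution for binary sources and derives part~(i) from it. Section~\ref{sec:bern} establishes that solution, and Section~\ref{sec:tern} proves part~(ii).

\subsection{Optimal Binary Test Channels and Their Layering}\label{sec:layer}
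Let $P=\mathrm{Bern}(\rho)$, where we may assume $\rho\le1/2$, and write $H_\rho:=\Hb(\rho)$. A \emph{pair of weight $w\in(0,1)$} is a point $a=(a_0,a_1)\in[0,1]^2$ of the form $(\rho-w\delta,\rho+\bar w\delta)$ with width $\delta=\delta(a)>0$. Its information is
\begin{align}
\calI(a):=H_\rho-\bar w\Hb(a_0)-w\Hb(a_1).
\end{align}
For fixed $w$, this is continuous and strictly increasing in $\delta$.

Two pairs $a,b$ of the same weight define a chain $X-U-\hatX$ through $U\sim\mathrm{Bern}(w)$, $\Pr\{X=1|U=i\}=a_i$ and $\Pr\{\hatX=1|U=i\}=b_i$. This chain has $X,\hatX\sim P$, $I(X;U)=\calI(a)$, $I(\hatX;U)=\calI(b)$, and distortion
\begin{align}
2\rho\bar\rho-2w\bar w\,\delta(a)\delta(b).\label{eq:dist}
\end{align}
With $\gamma:=\delta(a)/\delta(b)$, we have
\begin{align}
a_i-\rho=\gamma(b_i-\rho),\qquad i\in\{0,1\}.\label{eq:gamma}
\end{align}

\begin{lemma}\label{lem:bern}
Fix $\Rc\in[0,\infty]$. For $0<R<H_\rho-\Rc$, there is a unique choice of a weight $w$ and pairs $a,b\in(0,1)^2$ of weight $w$ such that
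\begin{align}
\calI(a)=R,\qquad\calI(b)=R+\Rc,\qquad\kl(a_0\|a_1)\,\kl(b_0\|b_1)=\kl(a_1\|a_0)\,\kl(b_1\|b_0).\label{eq:system}
\end{align}
For the remaining $R\in(0,H_\rho]$, set $w=\rho$ and $b=(0,1)$, and determine $a$ by $\calI(a)=R$. Then:
\begin{enumerate}[(i)]
\item on $(0,H_\rho]$, the quantities $-a_0$, $a_1$ and $\gamma$ are nondecreasing in $R$;
\item the distortion \eqref{eq:dist} is the least among all chains admissible at rate $R$.
\end{enumerate}
\end{lemma}

We now deduce Theorem~\ref{thm:cr}(i). Let $D_{\max}>D_1>D_2\ge0$ and $R_k:=R(D_k,\Rc)$, so that $0<R_1\le R_2\le H_\rho$. Let $(w_k,a^{(k)},b^{(k)},\gamma_k)$ be the solution at rate $R_k$. By Lemma~\ref{lem:bern}(ii), its distortion is at most $D_k$. Define binary variables by
\begin{align}
U_1\sim\mathrm{Bern}(w_1),\qquad\Pr\{U_2=1|U_1=i\}=\frac{a_i^{(1)}-a_0^{(2)}}{a_1^{(2)}-a_0^{(2)}}.
\end{align}
These probabilities lie in $[0,1]$ by Lemma~\ref{lem:bern}(i), and averaging them gives $U_2\sim\mathrm{Bern}(w_2)$.

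Given $(U_1,U_2)$, draw $X$, $\hatX_1$ and $\hatX_2$ independently with parameters $a^{(2)}_{U_2}$, $b^{(1)}_{U_1}$ and $b^{(2)}_{U_2}$. Then $\Pr\{X=1|U_1=i\}=a_i^{(1)}$, so $(X,U_k,\hatX_k)$ is the optimal chain at rate $R_k$ for both $k$. Since $U_1-U_2-(X,\hatX_2)$ is a Markov chain, \eqref{eq:reg1} and \eqref{eq:reg2} hold. Finally, \eqref{eq:gamma} gives
\begin{align}
\Pr\{\hatX_2=1|U_1=i\}-\rho=\frac{a_i^{(1)}-\rho}{\gamma_2}=\frac{\gamma_1}{\gamma_2}\big(b_i^{(1)}-\rho\big).
\end{align}
Because $\gamma_1\le\gamma_2$, we obtain $I(\hatX_2;U_1)\le\calI(b^{(1)})\le R_1+\Rc$. This is \eqref{eq:cross}, and part~(i) follows.

\subsection{Proof of Lemma~\ref{lem:bern}}\label{sec:bern}
For $0<a_0<a_1<1$, let $\delta:=a_1-a_0$ and define
\begin{align}
L:=\ell(a_1)-\ell(a_0),\quad J:=\delta L=\kl(a_0\|a_1)+\kl(a_1\|a_0),\quad\theta:=\frac{\kl(a_0\|a_1)}{J},\quad g_i:=\delta\frac{\partial\theta}{\partial a_i}.
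\end{align}
The last equation in \eqref{eq:system} is equivalent to $\theta(a)+\theta(b)=1$. We need the following inequalities, which are proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
For all $0<a_0<a_1<1$:
\begin{enumerate}[(a)]
\item $\theta-\frac12$ has the same sign as $a_0+a_1-1$;
\item $g_1\ge\theta-\frac12$;
\item $g_1>0$ if $a_1\ge\frac12$, and $g_0>0$ if $a_0\le\frac12$;
\item $\bar\theta g_1\ge\theta-\frac12$ if $a_0\le\frac12\le\theta$.
\end{enumerate}
\end{lemma}

\subsubsection{Existence}
Let $0<R<H_\rho-\Rc$. For $w\le\rho$, the widest pair of weight $w$ has $a_1=1$ and information $H_\rho-\bar w\Hb(\bar\rho/\bar w)$, which increases strictly from $0$ to $H_\rho$. For $w\ge\rho$, it has $a_0=0$ and information $H_\rho-w\Hb(\rho/w)$, which decreases strictly to $0$. So this information exceeds $R+\Rc$ exactly on an interval $(w_-,w_+)$ with $0<w_-<\rho<w_+<1$.

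For $w$ in this interval, the first two equations in \eqref{eq:system} determine $a,b\in(0,1)^2$ as smooth functions of $(w,R)$, with $\gamma\le1$. Let
\begin{align}
\Psi(w,R):=\theta(a)+\theta(b)-1.
\end{align}
As $w\downarrow w_-$, we have $b_1\to1$ while $b_0$ has a limit in $(0,\rho)$, so $\theta(b)\to1$. Similarly, $\theta(b)\to0$ as $w\uparrow w_+$. If $\Rc>0$, then $a$ tends to a pair in $(0,1)^2$ at both ends. If $\Rc=0$, then $a=b$. In either case $\Psi$ is positive near $w_-$ and negative near $w_+$, so it has a zero.

\subsubsection{Uniqueness and Monotonicity}
Use the coordinates $\xi_0:=\log(\rho-a_0)$ and $\xi_1:=\log(a_1-\rho)$. Then $\ell(w)=\xi_0-\xi_1$, and differentiation gives
\begin{align}
\rmd\calI(a)&=w\bar w\big(\kl(a_0\|a_1)\,\rmd\xi_1+\kl(a_1\|a_0)\,\rmd\xi_0\big),\label{eq:dI}\\
\rmd\theta(a)&=\bar wg_1(a)\,\rmd\xi_1-wg_0(a)\,\rmd\xi_0.\label{eq:dth}
\end{align}
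The same formulas hold for $b$, with $\xi_i-\log\gamma$ in place of $\xi_i$. Since $\calI(b)-\calI(a)$ is constant,
\begin{align}
\rmd\log\gamma=c_1\rmd\xi_1+c_0\rmd\xi_0,\qquad c_1:=\frac{\kl(b_0\|b_1)-\kl(a_0\|a_1)}{J(b)},\qquad c_0:=\frac{\kl(b_1\|b_0)-\kl(a_1\|a_0)}{J(b)}.\label{eq:dg}
\end{align}
By \eqref{eq:gamma}, a single channel maps $\mathrm{Bern}(b_i)$ to $\mathrm{Bern}(a_i)$ for both $i$. Data processing therefore gives
\begin{align}
0\le c_1<\theta(b),\qquad0\le c_0<1-\theta(b).\label{eq:cb}
\end{align}
Combining \eqref{eq:dth} and \eqref{eq:dg}, we obtain $\rmd\Psi=K_1\rmd\xi_1-K_0\rmd\xi_0$, where
\begin{align}
K_1&:=\bar w\big(g_1(a)+(1-c_1)g_1(b)\big)+wc_1g_0(b),\\
K_0&:=w\big(g_0(a)+(1-c_0)g_0(b)\big)+\bar wc_0g_1(b).
\end{align}

We claim that $K_0,K_1>0$ whenever $\Psi=0$. By \eqref{eq:gamma},
\begin{align}
a_0+a_1-1=\gamma(b_0+b_1-1)-(1-\gamma)(1-2\rho).
\end{align}
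If $\theta(b)<1/2$, Lemma~\ref{lem:ineq}(a) would thus give $\theta(a)<1/2$, contradicting $\Psi=0$. Hence $\theta(b)\ge1/2$ and $b_1\ge1-b_0>1/2$. Since also $a_0,b_0<\rho\le1/2$, Lemma~\ref{lem:ineq}(c) shows that $g_0(a)$, $g_0(b)$ and $g_1(b)$ are positive. So $K_0>0$. Furthermore,
\begin{align}
g_1(a)+(1-c_1)g_1(b)&>g_1(a)+(1-\theta(b))g_1(b)\label{eq:K1a}\\
&\ge\big(\theta(a)-\tfrac12\big)+\big(\theta(b)-\tfrac12\big)=0,\label{eq:K1b}
\end{align}
where \eqref{eq:K1a} uses \eqref{eq:cb}, and \eqref{eq:K1b} uses Lemma~\ref{lem:ineq}(b) for $a$ and Lemma~\ref{lem:ineq}(d) for $b$. So $K_1>0$.

If $w$ increases with $R$ fixed, then \eqref{eq:dI} and $\ell(w)=\xi_0-\xi_1$ give $\rmd\xi_0>0>\rmd\xi_1$. Thus $\partial\Psi/\partial w<0$ at every zero. The zero is therefore unique, and it is smooth in $R$ by the implicit function theorem.

Along the curve of zeros, $K_1\rmd\xi_1=K_0\rmd\xi_0$. So $\rmd\xi_0/\rmd R$ and $\rmd\xi_1/\rmd R$ have the same sign, which is positive by \eqref{eq:dI}. By \eqref{eq:dg} and \eqref{eq:cb}, $\gamma$ is nondecreasing as well. This proves (i) for $R<H_\rho-\Rc$.

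For $R\ge H_\rho-\Rc$, the weight is fixed and $\gamma=\delta(a)$ increases with $R$, so (i) holds there too. The two ranges join continuously. Indeed, as $R\uparrow H_\rho-\Rc$, the interval $(w_-,w_+)$ shrinks to $\{\rho\}$. Hence $b\to(0,1)$, and $a$ tends to the unique pair of weight $\rho$ with information $H_\rho-\Rc$. This proves (i).

\subsubsection{Optimality}
Suppose first that $R\ge H_\rho-\Rc$. Any admissible chain has $I(X;\hatX)\le R$. If its distortion is below $2\rho\bar\rho$, the numbers $\Pr\{X=1|\hatX=i\}$ form a pair of weight $\rho$ with information at most $R$. This pair is no wider than $a$, which proves (ii) in this range.

Now let $R<H_\rho-\Rc$. Set $s:=\delta(b)/L(a)>0$ and $t:=\delta(a)/L(b)>0$. Then there are $\mu,\nu$ such that $s\ell(a_i)=b_i+\mu$ and $t\ell(b_i)=a_i+\nu$ for both $i$. In other words, $(a_0,b_0)$ and $(a_1,b_1)$ are critical points of
\begin{align}
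F(x,y):=xy+s\Hb(x)+t\Hb(y)+\mu x+\nu y.
\end{align}
The identity $\Hb(a_1)-\Hb(a_0)+\delta(a)(\ell(a_0)+\ell(a_1))/2=J(a)(\theta(a)-\frac12)$ and its analogue for $b$ give
\begin{align}
F(a_1,b_1)-F(a_0,b_0)=sJ(a)\big(\theta(a)-\tfrac12\big)+tJ(b)\big(\theta(b)-\tfrac12\big)=\delta(a)\delta(b)\Psi=0.
\end{align}

We show that both points maximize $F$ on $[0,1]^2$. Let
\begin{align}
G(x):=\max_yF(x,y)=s\Hb(x)+\mu x+t\log\big(1+e^{(x+\nu)/t}\big).
\end{align}
Then $G(a_i)=F(a_i,b_i)$ and $G'(a_i)=0$. By Rolle's theorem, $G'$ has a third zero $a_*\in(a_0,a_1)$. The sign of $G''(x)$ is that of
\begin{align}
\log(x\bar x)-2\log\cosh\frac{x+\nu}{2t}-\log(4st),
\end{align}
which is strictly concave. So $G''$ has exactly two zeros, one in $(a_0,a_*)$ and one in $(a_*,a_1)$, and its signs are $-,+,-$. Hence the signs of $G'$ are $+,-,+,-$, with changes at $a_0,a_*,a_1$. Thus $a_0$ and $a_1$ are the global maximizers of $G$.

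Finally, take any admissible chain, and let $A:=\Pr\{X=1|U\}$ and $B:=\Pr\{\hatX=1|U\}$. Its distortion is $2\rho-2\bbE[AB]$. Taking the mean of $F(A,B)\le\max F$ yields
\begin{align}
\bbE[AB]\le\max F-s(H_\rho-R)-t(H_\rho-R-\Rc)-(\mu+\nu)\rho.
\end{align}
The chain defined by \eqref{eq:system} attains equality. This proves (ii) and Lemma~\ref{lem:bern}.

\subsection{Ternary Counterexamples}\label{sec:tern}
\subsubsection{Positive Common Randomness Rate}
Let $\Rc>0$. Choose $0<D_2<D_1<3/8$ with $\Hb(D_1)+D_1\log2\le\Rc$. Corollary~\ref{cor}(iii), applied to $P_0=\mathrm{Bern}(1/4)$, gives a ternary source $P$ that is not $(D_1,D_2)$-refinable with unlimited common randomness.

By Fano's inequality, $R(D_i,\infty)+\Rc\ge H(P)$. So the choice $U=\hatX$ in \eqref{eq:p2p} shows that $R(D_i,\Rc)=R(D_i,\infty)$. Since $\calR_{\Rc}(D_1,D_2)\subseteq\calR_\infty(D_1,D_2)$, the source is not $(D_1,D_2)$-refinable at $\Rc$.

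\subsubsection{No Common Randomness}
Let $\Rc=0$. We show that $P_\epsilon:=(\frac12,\frac14+\epsilon,\frac14-\epsilon)$ is not refinable for small $\epsilon>0$. The idea is that its optimal posteriors at two distortion levels lie on different lines. The reduction to posteriors is the posterior sampling principle known for squared error~\cite{Yan}. It leads to the function
\begin{align}
G_\beta(a):=\frac\beta2\|a\|_2^2+H(a),\qquad\beta>0,
\end{align}
on the probability simplex, which is familiar from the mean-field Potts model~\cite{EW}.

\emph{Step 1: a necessary condition.} Given a source $P$, let $\Lambda\ge G_\beta$ be an affine function that supports the upper concave envelope of $G_\beta$ at $P$. Let $\calC:=\{a:G_\beta(a)=\Lambda(a)\}$ be its contact set. Then $P$ is the mean of a finitely supported random point $a^*\in\calC$. Set
\begin{align}
D:=1-\bbE\|a^*\|_2^2,\qquad R:=H(P)-\bbE[H(a^*)].
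\end{align}
Drawing $X$ and $\hatX$ independently from $a^*$ shows that $R(D,0)\le R$.

Consider any chain admissible at rate $R$ with distortion at most $D$, and let $A:=P_{X|U}$ and $B:=P_{\hatX|U}$. Then
\begin{align}
2\Lambda(P)=\beta(1-D)+2(H(P)-R)\le\bbE\big[\beta\langle A,B\rangle+H(A)+H(B)\big]\le\bbE\big[G_\beta(A)+G_\beta(B)\big]\le2\Lambda(P).
\end{align}
Equality holds throughout, so $A\in\calC$ almost surely.

Now let $\beta_1,\beta_2$ give contact sets $\calC_1,\calC_2$ and distortions $D_1>D_2$. If $P$ is $(D_1,D_2)$-refinable, then \eqref{eq:reg1} and \eqref{eq:reg2} force $P_{X|U_1}\in\calC_1$ and $P_{X|U_1U_2}\in\calC_2$. The former posterior is a conditional mean of the latter. Therefore, if each $\calC_k$ consists of two points different from $P$, the two sets lie on the same line.

\emph{Step 2: the contact set at $\epsilon=0$.} Write $a=(1-s,s(1+y)/2,s(1-y)/2)$ and $s=(1+x)/2$, where $x,y\in[-1,1]$. Let
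\begin{align}
\phi(x):=\log2-\Hb\Big(\frac{1+x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
\end{align}
Up to an affine function of $s$, $G_\beta$ equals
\begin{align}
F_\beta:=\Big(\frac{3\beta}{16}x^2-\phi(x)\Big)+s\Big(\frac{\beta s}4y^2-\phi(y)\Big).
\end{align}
At $\beta=8/3$, the first term is at most $-x^4/12-x^6/30$. The second is at most $s((2x-1)y^2/6-y^4/12)$. For $x\le1/2$ this is at most $-sy^4/12$, and for $x>1/2$ it is at most $(2x-1)^2/12\le x^4/12$. So $F_{8/3}$ has the unique maximizer $x=y=0$, which is $P_0=(\frac12,\frac14,\frac14)$.

By compactness, for all $\beta>8/3$ close enough to $8/3$, every maximizer of $F_\beta$ has $\beta s<2$ and hence $y=0$. Fix such a $\beta$. There are then exactly two maximizers $a^\pm$, given by
\begin{align}
y=0,\qquad s^\pm=\frac{1\pm x_\beta}2,\qquad\text{where }x_\beta\in(0,1)\text{ solves }\frac{\artanh x_\beta}{x_\beta}=\frac{3\beta}8.\label{eq:xb}
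\end{align}
At these critical points, the Hessian of $F_\beta$ in $(x,y)$ is diagonal, with negative entries $3\beta/8-1/(1-x_\beta^2)$ and $s^\pm(\beta s^\pm/2-1)$. Definiteness at a critical point does not depend on the coordinates, so $G_\beta$ is strictly concave near $a^+$ and near $a^-$.

Since $P_0=(a^++a^-)/2$, any supporting function at $P_0$ touches $G_\beta$ at the interior points $a^\pm$ and is tangent there. It is therefore unique, and its contact set is $\{a^+,a^-\}$.

\emph{Step 3: perturbation.} As $\epsilon\to0$, supporting functions at $P_\epsilon$ converge to the unique one at $P_0$ \cite[Corollary~24.5.1]{Rock}. Their contact sets thus lie in shrinking neighborhoods of $a^+$ and $a^-$. Each neighborhood contains at most one contact point by strict concavity. Each contains at least one because $P_\epsilon$ is a mixture of contact points. Hence the contact set consists of two points $a_\epsilon^\pm\to a^\pm$, and $D\to(5-3x_\beta^2)/8$.

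Use $s$ and $z:=a_2-a_3$ as affine coordinates, and let $z^\pm$ be the values of $z$ at $a_\epsilon^\pm$. They are not both zero, because their weighted mean is $2\epsilon$. The derivative of $G_\beta$ in the direction $(0,1,-1)$ is $\beta z-2\artanh(z/s)$, and it takes the same value at both contact points. Therefore
\begin{align}
\lim_{\epsilon\to0}\frac{z^+}{z^-}=\frac{2/s^--\beta}{2/s^+-\beta}>1.
\end{align}
So the line through $a^+_\epsilon$ and $a^-_\epsilon$ meets the axis $z=0$ in a single point. The $s$-coordinate of this point tends to
\begin{align}
\lim_{\epsilon\to0}\frac{s^-z^+-s^+z^-}{z^+-z^-}=\frac{\beta s^+s^-}2=\frac{(1-x_\beta^2)\artanh x_\beta}{3x_\beta}=\frac13-\frac23\sum_{k\ge1}\frac{x_\beta^{2k}}{4k^2-1}.\label{eq:intercept}
\end{align}
By \eqref{eq:xb}, $x_\beta$ is strictly increasing in $\beta$, so \eqref{eq:intercept} is strictly decreasing. Fix $\beta_1<\beta_2$ in the range of Step~2. For small $\epsilon>0$, we have $D_1>D_2$ and the two lines differ. By Step~1, $P_\epsilon$ is not $(D_1,D_2)$-refinable at $\Rc=0$. Theorem~\ref{thm:cr} is proved.

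\section{Conclusion}
We examined the three assumptions behind the refinability result of~\cite{YLYZ}. Under Hamming distortion, the assumption of unlimited common randomness can be removed, whereas the binary alphabet cannot be enlarged at any common randomness rate. With unlimited common randomness, the distortion measures that make all sources refinable are the circular ones, and Hamming refinability is decided by an explicit inequality. Two questions are left open: how large the rate loss under Hamming distortion can be, and whether circular measures on three or more letters keep their property when common randomness is limited.

\appendix
\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
We have $h_z=\chi(tp_z)$, where $\chi(\tau):=\frac12(1-(1+4\tau)^{-1/2})$. The function $\chi$ is concave and strictly increasing, with $\chi(0)=0$, $\chi'(0)=1$ and $\chi(\infty)=1/2$. Also $\Sigma(t)\le t$. Since $u_z(\frac12-h_z)=h_z/2$, the right side of \eqref{eq:all} equals
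\begin{align}
\frac12\sum_zh_z-\Big(\frac12-h_{\max}\Big)\Sigma(t).\label{eq:rhs}
\end{align}

\emph{Part (i).} If $p_{\min}\ge1/(2m)$, concavity shows that \eqref{eq:rhs} is at most
\begin{align}
\frac m2\chi\Big(\frac tm\Big)\le m\chi\Big(\frac t{2m}\Big)\le mh_{\min},
\end{align}
so \eqref{eq:all} holds. For sharpness, let $p_1=m^{-1/2}$ and $p_2=c/m$, divide the remaining mass equally, and take $t=m^{3/4}$. As $m\to\infty$, we have $h_{\max}\to1/2$ and $h_z\sim tp_z$ for $z\ge2$. The left side of \eqref{eq:all} is then $(c+o(1))t$, while \eqref{eq:rhs} is $(1/2+o(1))t$. So \eqref{eq:all} fails for large $m$.

\emph{Part (ii).} Write $p_z=E_z/\sum_{x\le m}E_x$, where $E_1,E_2,\ldots$ are independent unit exponential variables, and take $t=m$. Almost surely, $mp_{\min}\to0$, $mp_{\max}\to\infty$ and $m^{-1}\sum_zh_z\to\bbE[\chi(E_1)]>0$. The last limit uses the law of large numbers and the Lipschitz continuity of $\chi$. After division by $m$, the left side of \eqref{eq:all} tends to zero and \eqref{eq:rhs} has a positive limit.

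\emph{Part (iii).} The expression for $D(t)$ in \eqref{eq:Dt} is continuous in $(t,\epsilon)$ down to $\epsilon=0$, where it reduces to the expression for $P_0$. It is strictly decreasing in $t$. Hence the solutions of $D(t_i)=D_i$ converge, as $\epsilon\to0$, to the values $t_1<t_2$ for $P_0$.

By \eqref{eq:rid}, $r_z\ge t_1/t_2$ for all $z$, and $r_z-t_1/t_2\to0$ for the new letter. So the left side of \eqref{eq:pair} tends to zero. By \eqref{eq:du},
\begin{align}
\log r_z=-\int_{t_1}^{t_2}\big(1-\chi(tp_z)\big)\frac{\rmd t}t,
\end{align}
which is strictly increasing in $p_z$. Since $P_0$ is nonuniform, the right side of \eqref{eq:pair} has a positive limit. Thus \eqref{eq:pair} fails for small $\epsilon$.

\subsection{Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}
\subsubsection{Preliminaries}
Let $S(y):=\sinh(y)/y$, with $S(0):=1$. We use Lazarevi\'c's inequality (see~\cite{Mit}):
\begin{align}
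S(y)^3>\cosh y,\qquad y>0.\label{eq:laz}
\end{align}
It holds because the derivative of $\sinh y\,\cosh^{-1/3}y$ is $\frac23\cosh^{2/3}y+\frac13\cosh^{-4/3}y>1$. By the arithmetic-geometric mean inequality, \eqref{eq:laz} implies the Huygens-type bound $2\sinh y+\tanh y>3y$. Hence, for $\zeta>0$,
\begin{align}
\coth\zeta-\tanh\frac\zeta3=\frac2{2\sinh(2\zeta/3)+\tanh(2\zeta/3)}<\frac1\zeta.\label{eq:lang}
\end{align}

Let $q(x):=1/(x\bar x)$ and $f_i:=\delta q(a_i)/L$. Since $L=\int_{a_0}^{a_1}q(x)\,\rmd x$ and $\kl(a_0\|a_1)=\int_{a_0}^{a_1}(x-a_0)q(x)\,\rmd x$, differentiation gives
\begin{align}
g_1=f_1\bar\theta-\theta,\qquad g_0=f_0\theta-\bar\theta.\label{eq:g}
\end{align}
Write $a_i=(1+\tanh y_i)/2$, $y:=y_1-y_0>0$ and $z:=\log(\cosh y_1/\cosh y_0)$. Then $|z|<y$, and
\begin{align}
f_1&=S(y)e^z,&e^z&=\cosh y+\tanh y_0\sinh y,\label{eq:f1}\\
f_0&=S(y)e^{-z},&e^{-z}&=\cosh y-\tanh y_1\sinh y.\label{eq:f0}
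\end{align}
In these variables, the integral for $\kl(a_0\|a_1)$ gives $\theta=(z/y-\tanh y_0)/(\tanh y_1-\tanh y_0)$. Eliminating $\tanh y_0$ and $\tanh y_1$ with \eqref{eq:f1} and \eqref{eq:f0}, and then applying Cauchy's mean value theorem, we obtain
\begin{align}
2\theta-1=z\,\frac{S(y)-S(|z|)}{\cosh y-\cosh z}=\frac z\zeta\Big(\coth\zeta-\frac1\zeta\Big)\quad\text{for some }\zeta\in(|z|,y).\label{eq:mvt}
\end{align}

\subsubsection{Parts (a) and (d)}
By \eqref{eq:mvt}, $\theta-\frac12$ has the sign of $z$. By \eqref{eq:f1} and \eqref{eq:f0}, $\sinh z=(a_0+a_1-1)\sinh y$. This proves (a).

Under the assumptions of (d), $y_0\le0\le z$. By \eqref{eq:lang}, \eqref{eq:mvt} and the concavity of $\tanh$ on $[0,\infty)$,
\begin{align}
2\theta-1\le\frac z\zeta\tanh\frac\zeta3\le\tanh\frac z3,
\end{align}
that is, $\theta/\bar\theta\le e^{2z/3}$. By \eqref{eq:f1} and \eqref{eq:laz}, $e^z\le\cosh y<S(y)^3$. Hence $f_1\ge e^{4z/3}\ge(\theta/\bar\theta)^2$, and \eqref{eq:g} yields
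\begin{align}
\bar\theta g_1\ge\theta(2\theta-1)\ge\theta-\tfrac12.
\end{align}

\subsubsection{Parts (b) and (c)}
Fix $a_1$, and regard all quantities as functions of $\delta=a_1-a_0$. Let $r:=1/f_1$. Then $r\to1$ as $\delta\to0$, and $\delta\,\rmd r/\rmd\delta=r(f_0-1)$. Moreover, $\kl(a_0\|a_1)=q(a_1)\delta^2r\theta$ has derivative $L=q(a_1)\delta r$. So every smooth function $\Phi$ on $(0,\infty)$ satisfies
\begin{align}
\frac{\rmd}{\rmd\delta}\Big(\delta^2\big(\Phi(r)-r\theta\big)\Big)=\delta N,\qquad N:=2\Phi(r)-r+r(f_0-1)\Phi'(r).
\end{align}
The differentiated quantity vanishes as $\delta\to0$. Thus $N\ge0$ for all $\delta$ implies $r\theta\le\Phi(r)$, and $N>0$ for all $\delta$ implies strict inequality.

For (b), take $\Phi(r)=r(r+2)/(4r+2)$, so that $\Phi'(r)=(r^2+r+1)/(2r+1)^2>0$. Since $f_0f_1=S(y)^2\ge1$, we have $f_0\ge r$, and therefore
\begin{align}
N\ge\frac{r^2(r-1)^2}{(2r+1)^2}\ge0.
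\end{align}
Hence $\theta\le(r+2)/(4r+2)$. By \eqref{eq:g}, this is equivalent to $g_1\ge\theta-\frac12$.

For (c), let $a_1\ge1/2$ and take $\Phi(r)=r/(1+r)$. Then $N=r(f_0-r^2)/(1+r)^2$. Since $y_1\ge0$, \eqref{eq:f0} and \eqref{eq:laz} give $e^{-z}\le\cosh y<S(y)^3$. So $f_0f_1^2=S(y)^3e^z>1$, which means that $N>0$. Hence $\theta<1/(1+r)$, that is, $g_1>0$. The reflection $(a_0,a_1)\mapsto(1-a_1,1-a_0)$ exchanges $g_0$ and $g_1$ and gives the remaining claim.

\begin{thebibliography}{99}
\bibitem{Koshelev} V.~N. Koshelev, ``Estimation of mean error for a discrete successive-approximation scheme,'' \emph{Probl. Peredachi Inf.}, vol.~17, no.~3, pp.~20--33, 1981.
\bibitem{EC} W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp.~269--275, 1991.
\bibitem{Rimoldi} B.~Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp.~253--259, 1994.
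\bibitem{BM} Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019, pp.~675--685.
\bibitem{Chen} J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, pp.~664--673, 2022.
\bibitem{SLY} N.~Saldi, T.~Linder, and S.~Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4984--4998, 2015.
\bibitem{Wagner} A.~B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147, 2022.
\bibitem{CK} J.~Chen and A.~Khisti, ``An overview of rate-distortion-perception theory,'' arXiv:2609.15580, 2026.
\bibitem{Zhang} G.~Zhang, J.~Qian, J.~Chen, and A.~Khisti, ``Universal rate-distortion-perception representations for lossy compression,'' in \emph{Proc. NeurIPS}, 2021, pp.~11517--11529.
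\bibitem{YLYZ} Y.~Yang, C.~Liu, W.~Yuan, and L.~Zhou, ``Successive refinement under strong-sense perfect perception,'' arXiv:2609.14404, 2026.
\bibitem{Sinkhorn} R.~Sinkhorn, ``Diagonal equivalence to matrices with prescribed row and column sums,'' \emph{Amer. Math. Monthly}, vol.~74, no.~4, pp.~402--405, 1967.
\bibitem{Yan} Z.~Yan, F.~Wen, R.~Ying, C.~Ma, and P.~Liu, ``On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework,'' in \emph{Proc. ICML}, 2021, pp.~11682--11692.
\bibitem{EW} R.~S. Ellis and K.~Wang, ``Limit theorems for the empirical vector of the Curie--Weiss--Potts model,'' \emph{Stochastic Process. Appl.}, vol.~35, no.~1, pp.~59--79, 1990.
\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Mit} D.~S. Mitrinovi\'c, \emph{Analytic Inequalities}. Springer, 1970.
\end{thebibliography}
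\end{document}
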